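# Order $(\log T)^3$ Particles Are Necessary and Sufficient for Root-$T$ Estimation with the Particle Block Online EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Particle Block Online EM algorithm of Le Corff and Fort estimates the parameter of a hidden Markov model in a single pass. After $T$ observations, its averaged version converges at rate $T^{-1/2}$ when the number of particles is at least of order $\sqrt T$. This paper asks how many particles are needed for the iterates to contain a root-$T$ estimator, whatever is done with them afterwards. The answer is $(\log T)^3$. For analytic models on a compact state space, we give a schedule with at most $A(\log T)^3$ particles and a signed average of the iterates that is asymptotically normal. For large $A$, its covariance is at most $1+C/A$ times that of offline maximum likelihood. Conversely, in an explicit model, every such schedule and every estimator built from the output lose a factor of at least $1+c/A$ in local minimax risk. As in the original analysis, the model may be misspecified.

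## 1 Introduction

In a hidden Markov model (HMM) from a curved exponential family, an Expectation Maximization (EM) iteration computes a smoothed sufficient statistic and applies a fixed map to it. The statistic can be computed forwards in time [4], and a Sequential Monte Carlo (SMC) version of this recursion handles general state spaces [7]. The Block Online EM algorithm [14] performs each iteration on a fresh block of observations. Its particle version, P-BOEM, is studied in [15].

With $N$ particles, the SMC statistic has a bias of order $1/N$, see [9]. Accordingly, [15] obtains the rate $T^{-1/2}$ for the averaged algorithm under a condition that amounts to $N\gtrsim\sqrt T$. Later work lowered the cost per observation from $N^2$ to $N$ [19], and bounded the asymptotic error of recursive particle maximum likelihood by a power of $1/N$ [21]. Conditional particle filters reduce or remove the bias, but they revisit stored observations [5, 11]. Bias corrections of fixed order are known for simulation-based estimators [12], importance-weighted likelihoods [18] and mean-field systems on a finite horizon [6]. They leave a bias that is polynomial in $1/N$. For P-BOEM, we know of no published root-$T$ result below $N\asymp\sqrt T$, and of no lower bound.

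In this paper, we leave the P-BOEM recursion unchanged and regard its output as data. One may choose the number of particles in each block, up to a cap $M$, and process the iterates in any way. We show that, once $M$ is a large multiple of $(\log T)^3$, the worst-case relative increase in variance is of order
$$
(\log T)^3/M .
$$
Below the scale $(\log T)^3$, the root-$T$ rate itself is lost. One logarithm arises because the expansion of the bias in $1/N$ must be used up to order $K\approx\log T$, which requires $N\gtrsim K$. The other two arise because stable extrapolation of degree $K$ uses particle numbers spread over a ratio $K^2$.

Several ideas are borrowed. Expanding an ergodic bias through a Poisson equation goes back to [22], and complex extensions of the filter are used in [20]. Expansions in $1/N$ are obtained in [6, 8] on a finite horizon and in [1] uniformly in time for diffusions. Our sampling lemma is a quantitative form of the static expansion in [6]. Optimized weights for biased simulations are studied in [13]. Well-conditioned extrapolation of growing order on integer nodes appears in quantum simulation [17]. The lower bound combines moment matching, as in [16], with the Chebyshev–Markov rational functions [3] and an entropic Berry–Esseen theorem [2].

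Section 2 recalls P-BOEM and defines its extrapolated version. Section 3 presents the model used for the lower bound. The results are stated in Section 4 and proved in Section 5. Two lemmas on the SMC step are proved in Appendix A.

## 2 The extrapolated Particle Block Online EM algorithm

### 2.1 Notations and model assumptions

Let $\mathbb X$ be a compact metric space with a finite measure $\lambda$, let $\mathbb Y$ be a Polish space, and let $\Theta\subset\mathbb R^{d_\theta}$ be compact. The model has a fixed initial law $\chi$, transition densities $m_\theta(x,x')$ with respect to $\lambda$, and observation densities $g_\theta(x,y)$. The observations $\mathbf Y=(Y_t)_{t\in\mathbb Z}$ have a law $\mathbb P$ that need not belong to the model. We write $y_{t:}=(y_t,y_{t+1},\dots)$. All functions are measurable in the observations, and $C$ denotes a constant that may change from line to line.

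**A1.** There is a bounded $\mathbb R^d$-valued function $S$, continuous in $(x,x')$, such that
$$
\log m_\theta(x,x')+\log g_\theta(x',y)=\phi(\theta)+\langle S(x,x',y),\psi(\theta)\rangle+S_0(x,x',y).
$$
For $s$ in an open set containing the closed convex hull of the range of $S$, the function $\phi+\langle s,\psi\rangle$ has a unique maximizer $\bar\theta(s)\in\Theta$, which is continuous in $s$.

**A2.** The maps $\theta\mapsto\log m_\theta\in C(\mathbb X^2)$ and $\theta\mapsto\log g_\theta(\cdot,y)\in C(\mathbb X)$ extend holomorphically to a fixed complex neighborhood of $\Theta$, with bounds uniform in $y$.

A2 is stronger than the mixing condition of [15]. It gives constants $0<\sigma_-<\sigma_+$ with $\sigma_-\le m_\theta\le\sigma_+$. Set $\rho=1-\sigma_-/\sigma_+$.

### 2.2 Particle Block Online EM

The exact E-step on a block of length $\tau$ is
$$
\bar S_\tau(\theta,\mathbf y)=\frac1\tau\sum_{t=1}^\tau\mathbb E_\theta[S(X_{t-1},X_t,y_t)\mid y_{1:\tau}],\qquad X_0\sim\chi .
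$$
We approximate it with the bootstrap filter, as in the experiments of [15]. Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\chi$, and set $\omega_0^i=1$ and $R_0=0$. For $t\ge1$, draw the $\xi_t^l$ independently from the density proportional to $\sum_i\omega_{t-1}^im_\theta(\xi_{t-1}^i,\cdot)$. Then set $\omega_t^l=g_\theta(\xi_t^l,y_t)$ and
$$
R_t(x)=\frac{\sum_i\omega_{t-1}^im_\theta(\xi_{t-1}^i,x)\,[R_{t-1}(\xi_{t-1}^i)+S(\xi_{t-1}^i,x,y_t)]}{\sum_i\omega_{t-1}^im_\theta(\xi_{t-1}^i,x)} .
$$
The approximation is $\widetilde S_\tau^N(\theta,\mathbf y)=\tau^{-1}\sum_l\omega_\tau^lR_\tau(\xi_\tau^l)/\sum_l\omega_\tau^l$.

Let block $n$ have length $\tau_n$ and use $N_n$ particles, and put $T_n=\tau_1+\dots+\tau_n$. Starting from $\theta_0\in\Theta$, P-BOEM computes
$$
s_n=\widetilde S_{\tau_n}^{N_n}(\theta_{n-1},Y_{T_{n-1}:}),\qquad\theta_n=\bar\theta(s_n).\tag{1}
$$
Its *output* after $n$ blocks is $(s_1,\dots,s_n)$, which determines the iterates.

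### 2.3 Extrapolated Particle Block Online EM

Fix an integer $B\ge1$ and a nondecreasing sequence of positive integer caps $M_n$ such that
$$
A:=\liminf_n\frac{M_n}{(\log T_n)^3}\in(2B+2,\infty].\tag{2}
$$
Choose $j_1$ so that $T_{j_1}\ge3$ and $M_j\ge2(B+1)\lceil\log T_j\rceil^3$ for all $j\ge j_1$. Run the first $j_1$ blocks with one particle. The later blocks are grouped into *cycles*. Cycle $r\ge1$ starts after block $j_r$ and proceeds as follows.

(i) Set $K=\lceil\log T_{j_r}\rceil$. Define particle levels and coefficients by
$$
\mathsf N_0=M_{j_r},\qquad\mathsf N_K=BK,\qquad\mathsf N_i=\big\lceil(1+1/i)^2\,\mathsf N_{i+1}\big\rceil\quad(1\le i<K),
$$
$$
\alpha_i=\prod_{0\le l\le K,\ l\ne i}\frac{\mathsf N_i}{\mathsf N_i-\mathsf N_l}\qquad(0\le i\le K).
$$

(ii) For $i=0,\dots,K$ in turn, perform a *run* of $K^2+\ell_i$ iterations of (1) with $\mathsf N_i$ particles, where $\ell_i=\lceil r^2|\alpha_i|\rceil$. The last $\ell_i$ iterates of the run are *retained*. Let $\vartheta_{r,i}$ be their mean.

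(iii) Let $j_{r+1}$ be the last block used. Set $t_r=T_{j_{r+1}}-T_{j_r}$ and $\vartheta_r=\sum_i\alpha_i\vartheta_{r,i}$.

The extrapolated estimator is
$$
\widehat\theta_n=\frac{\sum_{r:\,j_{r+1}\le n}t_r\vartheta_r}{\sum_{r:\,j_{r+1}\le n}t_r}=:\sum_{j\le n}w_{n,j}\theta_j .\tag{3}
$$
The weights $w_{n,j}$ are deterministic, and we set $\kappa_n=T_n\sum_jw_{n,j}^2/\tau_j$. The schedule satisfies $N_n\le M_n$. The estimator is computed recursively, and no observation is stored.

## 3 Application to a model with independent hidden states

Let $\Theta=[-1,1]$ and $p(\theta)=e^\theta/(1+e^\theta)$. The hidden states $x=(b,u)\in\{0,1\}\times\{0,1\}^{\mathbb N}$ are i.i.d. The bit $b$ is Bernoulli$(p(\theta))$, and $u$ is an independent sequence of fair bits.

Let $\mathbb I$ be the set of pairs $(\varepsilon,\eta)$ of dyadic rationals with $0\le\varepsilon\le1/2$ and $|\eta|\le1/2$. For each such $\varepsilon$, fix a clopen set $C_\varepsilon\subset\{0,1\}^{\mathbb N}$ of probability $\varepsilon$, and put
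$$
\mathsf w_{(\varepsilon,\eta)}(b,u)=1+\mathbf 1_{C_\varepsilon}(u)+\eta b .
$$
Choose positive masses $(\pi_i)_{i\in\mathbb I}$ with sum $1/5$. Add a label $\dagger$ with $\pi_\dagger=1$ and $\mathsf w_\dagger=1-\sum_{i\in\mathbb I}\pi_i\mathsf w_i\ge1/2$. An observation is a pair $y=(i,v)$, consisting of a label and a number in $[0,1]$. Its density with respect to $\pi\otimes\mathrm{Leb}$ is
$$
g_\theta(x,y)=\mathsf w_i(x)\,e^{\theta v}\Big/\int_0^1e^{\theta v'}dv' .
$$

A1 and A2 hold with $S(x,x',y)=b'+v$. Let $\bar v(\theta)$ be the mean of $v$ under the model. Then $\bar\theta$ is the inverse of $p+\bar v$ on $\Theta$, extended to $\mathbb R$ by the values $\pm1$. Since $m_\theta(x,x')$ does not depend on $x$, the SMC statistic reduces to
$$
\widetilde S_\tau^N=\frac1\tau\sum_{t=1}^\tau(Z_t+v_t),\qquad Z_t=\frac{\sum_l\mathsf w_{i_t}(\xi_t^l)\,b_t^l}{\sum_l\mathsf w_{i_t}(\xi_t^l)},\tag{4}
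$$
where the $\xi_t^l=(b_t^l,u_t^l)$ are independent draws from the law of the hidden state.

As reference law $\mathbb P$, take i.i.d. observations with label $(0,0)$ and $v$ uniform. Then $s_n$ equals $p(\bar\theta(s_{n-1}))+1/2$ plus a centered error of variance at most $1/\tau_n$. The map $p\circ\bar\theta$ is a contraction, with constant $\max_\Theta p'/(p'+\bar v')<1$. Hence $\theta_n\to0$ almost surely, for any particle schedule, as soon as $\sum_n1/\tau_n<\infty$.

## 4 Convergence of the extrapolated algorithm

### 4.1 Assumptions

**A3.** $\mathbf Y$ is stationary. For some $\beta<1$ and all $L\ge1$, the conditional law of $Y_{L:}$ given $(Y_t)_{t\le0}$ is at expected total variation distance at most $C\beta^L$ from its unconditional law.

**A4.** $\tau_n=\lfloor c_\tau n^a\rfloor\ge1$ for some $c_\tau>0$ and $a>1$.

Under A1–A3, the limits
$$
\bar{\mathrm S}(\theta)=\lim_\tau\mathbb E\,\bar S_\tau(\theta,\mathbf Y),\qquad\Sigma(\theta)=\lim_\tau\tau\operatorname{Cov}\bar S_\tau(\theta,\mathbf Y)
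$$
exist, $\bar{\mathrm S}$ is analytic and $\Sigma$ is continuous (see Section 5.2). The limiting EM map is $\mathrm R=\bar\theta\circ\bar{\mathrm S}$.

**A5.** $\theta_\star$ is a fixed point of $\mathrm R$ in the interior of $\Theta$. The map $\bar\theta$ is real analytic near $s_\star=\bar{\mathrm S}(\theta_\star)$, and $\nabla\mathrm R(\theta_\star)$ has spectral radius less than $1$.

Define
$$
\Xi=(I-\nabla\mathrm R(\theta_\star))^{-1}\nabla\bar\theta(s_\star),\qquad V=\Xi\,\Sigma(\theta_\star)\,\Xi^\top .
$$
This is the sandwich covariance of offline maximum likelihood. Indeed, suppose that $\phi,\psi$ are $C^2$ and that the limiting log-likelihood has an invertible Hessian $-H$ at $\theta_\star$. Differentiating the limiting score $\nabla\phi+\nabla\psi^\top\bar{\mathrm S}$ and the equation defining $\bar\theta$ gives $H\Xi=\nabla\psi^\top$. Thus $V=H^{-1}(\nabla\psi^\top\Sigma\,\nabla\psi)H^{-1}$.

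In Section 3, $p'(0)=1/4$ and $\bar v'(0)=\Sigma(0)=1/12$. There, A5 holds with $\theta_\star=0$, $\mathrm R'(0)=3/4$ and $V=12$.

### 4.2 Error of the SMC approximation

Let $\Theta_\delta$ be the open complex $\delta$-neighborhood of $\Theta$. For a function $F$ of $\mathbf y=y_{0:}$, set
$$
\|F\|_\varrho=\sup|F|+\sup_{L\ge0}\ \varrho^{-L}\sup_{y_{0:L}=y'_{0:L}}|F(\mathbf y)-F(\mathbf y')| .
$$
The suprema also run over any other free arguments of $F$.

**Proposition 4.1.** *Assume A1–A2. There are constants $\delta,c,C>0$ and $\varrho\in(0,1)$ with the following property. For every $K\ge2$ there is a function $\mathsf b_K(\theta,\zeta,\mathbf y)$, holomorphic in $(\theta,\zeta)\in\Theta_\delta\times\{|\zeta|<c/K\}$ and real for $\theta\in\Theta$ and real $\zeta$, such that:*

*(i) The function $\mathsf b=\mathsf b_K(\cdot,0,\cdot)$ does not depend on $K$. Moreover $\|\mathsf b\|_\varrho\le C$ and $\|\mathsf b_K(\cdot,\zeta,\cdot)-\mathsf b\|_\varrho\le C|\zeta|$.*

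*(ii) For all $\theta\in\Theta$, $\mathbf y$ and $\tau$, we have $|\tau\bar S_\tau(\theta,\mathbf y)-\sum_{t=1}^\tau\mathsf b(\theta,y_{t:})|\le C$.*

*(iii) If in addition $N\ge eK/c$, there is a centered function $\mathcal M$ of the particles with $\mathbb E|\mathcal M|^4\le C\tau^2/N^2$ and*
$$
\Big|\tau\widetilde S_\tau^N(\theta,\mathbf y)-\sum_{t=1}^\tau\mathsf b_K(\theta,1/N,y_{t:})-\mathcal M\Big|\le C(1+\tau e^{-K}).
$$

The constants depend on neither $\tau$ nor $K$. This is what allows the order of extrapolation to grow.

### 4.3 Rate of convergence

As in [15], rates are stated on the event $\mathcal C=\{\theta_n\to\theta_\star\}$.

**Theorem 4.2.** *Assume A1–A5 and (2), with $B\ge B_0:=e/c$. If $\mathbb P(\mathcal C)>0$, then conditionally on $\mathcal C$,*
$$
\sqrt{T_n/\kappa_n}\,(\widehat\theta_n-\theta_\star)\Longrightarrow\mathcal N(0,V).
$$
*Moreover $\kappa_n\ge1$ and $\limsup_n\kappa_n\le(1+14(B+1)/A)^2$. In particular, if $M_n/(\log T_n)^3\to\infty$, then $\sqrt{T_n}(\widehat\theta_n-\theta_\star)\Rightarrow\mathcal N(0,V)$ conditionally on $\mathcal C$.*

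With $M_n\asymp(\log T_n)^3$, the cost per observation is $O((\log T)^6)$, against order $T$ with $\sqrt T$ particles. The constant $B_0$ depends only on the model. When $A=\infty$ it need not be known, because the proof is unchanged if $B$ grows slowly enough from cycle to cycle.

### 4.4 Optimality of the number of particles

Given laws $\mathbb P_{n,h}$ and targets $\theta_{n,h}$ indexed by $h\in\mathbb R$, the local minimax risk of a sequence of estimators $\check\theta_n$ is
$$
\mathcal R(\check\theta)=\sup_{D>0}\ \sup_{I\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{h\in I}\ \mathbb E_{n,h}\big[\,T_n(\check\theta_n-\theta_{n,h})^2\wedge D\,\big].
$$

**Theorem 4.3.** *Consider the model of Section 3 and assume A4. There are an absolute constant $c_0>0$ and i.i.d. laws $\mathbb P_{n,h}$, defined for each $h$ when $n$ is large, with the following properties. We have $\mathbb P_{n,0}=\mathbb P$, and the one-observation marginal of $\mathbb P_{n,h}$ tends to that of $\mathbb P$ in total variation. The limiting log-likelihood under $\mathbb P_{n,h}$ has a unique maximizer $\theta_{n,h}$, and $\sqrt{T_n}\,\theta_{n,h}\to12h$. Furthermore:*

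*(i) Let $M_n$ be nondecreasing with $\limsup_nM_n/(\log T_n)^3\le A<\infty$. Let each $N_j\le M_j$ be any function of $s_1,\dots,s_{j-1}$. Then every estimator $\check\theta_n$ that is a function of the output satisfies*
$$
\mathcal R(\check\theta)\ge(1+c_0/A)\,V .
$$
*If $A=0$, the risk is infinite, and for each $h$ the total variation distance between the laws of the output under $\mathbb P_{n,h}$ and $\mathbb P$ tends to $0$.*

*(ii) Under (2) with $B\ge B_0$, the estimator (3) satisfies $\mathcal R(\widehat\theta)\le(1+14(B+1)/A)^2\,V$.*

Thus a cap $o((\log T)^3)$ destroys the root-$T$ rate, and a cap $O((\log T)^3)$ rules out full efficiency.

The lower bound is a worst-case statement, and it concerns the output of (1) rather than arbitrary online algorithms. It also uses misspecification: if the model is known to be correct, the bias is a known function of the true and current parameters. We do not determine the best constant in front of $1/A$.

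## 5 Proofs

### 5.1 Proof of Proposition 4.1

**The state of the SMC recursion.** Fix $x_\circ\in\mathbb X$. Consider the complex affine space of pairs $z=(\mu,\mathsf r)$, where $\mu$ is a complex measure of total mass $1$ and $\mathsf r\in C(\mathbb X;\mathbb C^d)$ vanishes at $x_\circ$. Use the norm $\|\mu\|_{\rm TV}+\|\mathsf r\|_\infty$. Let $\mathcal Z$ be the bounded convex set on which $\mu$ is a probability, $\mathsf r$ is real, and $\operatorname{osc}\mathsf r\le(1+\operatorname{osc}S)/(1-\rho)$.

Given $(\theta,y,y')$, write $k(x,x')=g_\theta(x,y)m_\theta(x,x')$ and set
$$
\mu'(dx')=\frac{\mu[k(\cdot,x')]\,\lambda(dx')}{\int\mu[k(\cdot,x'')]\,\lambda(dx'')},\qquad
\mathsf r'(x')=\frac{\mu[k(\cdot,x')\{\mathsf r+S(\cdot,x',y')\}]}{\mu[k(\cdot,x')]},
$$
$$
\Lambda_{\theta,y,y'}(z)=(\mu',\ \mathsf r'-\mathsf r'(x_\circ)),\qquad f_{\theta,y,y'}(z)=\mathsf r'(x_\circ).
$$
By A2, the denominators stay away from $0$ on a uniform complex neighborhood of $\Theta\times\mathcal Z$. On that neighborhood, $\Lambda$ and $f$ are holomorphic and uniformly bounded.

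For $z\in\mathcal Z$, let $z^N$ be obtained by replacing $\mu$ with the empirical measure of $N$ independent draws from $\mu$. Put $z_t=(N^{-1}\sum_l\delta_{\xi_t^l},\,R_t-R_t(x_\circ))$. For $t\ge1$ and given the past, $z_{t+1}$ is distributed as $(\Lambda_{\theta,y_t,y_{t+1}}z_t)^N$. The increment $R_{t+1}(x_\circ)-R_t(x_\circ)$ is $f_{\theta,y_t,y_{t+1}}(z_t)$. Hence
$$
\tau\widetilde S_\tau^N=\sum_{t=1}^{\tau-1}f_{\theta,y_t,y_{t+1}}(z_t)+O(1).\tag{5}
$$
The exact statistic satisfies the same identity with the sampling step omitted.

The next two lemmas are proved in Appendix A.

**Lemma 5.1.** *For $\theta\in\Theta$, the maps $\Lambda$ preserve $\mathcal Z$. There are $\delta>0$, $\rho_1<1$ and a bounded open set $\Omega$ such that $\Lambda$ and $f$ are holomorphic and uniformly bounded on $\Theta_\delta\times\Omega$, and:*

*(i) $\Omega$ contains the open $\delta$-neighborhoods of $\mathcal Z$ and of every $\Lambda_{\theta,y,y'}(\Omega)$ with $\theta\in\Theta_\delta$;*

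*(ii) the image of $\Omega$ under any composition of $t$ such maps has diameter at most $C\rho_1^t$.*

Call a function $U$ on $\Omega$ *weakly continuous* if $U(\mu_k,\mathsf r)\to U(\mu,\mathsf r)$ whenever these points lie in $\Omega$ and $\mu_k\to\mu$ weakly. The maps $\Lambda$ send such sequences to norm-convergent ones, because their kernels are continuous on the compact set $\mathbb X^2$.

Let $\Omega'$ be the set of points at distance more than $\delta/2$ from the complement of $\Omega$. Write $\partial^jU$ for the $j$-th derivative in $\mu$. For $U$ bounded, holomorphic and weakly continuous, define on $\Omega'$
$$
\mathcal D_\zeta U(z)=\sum_{j=2}^{2K-1}\frac1{j!}\sum_{\mathcal P}\zeta^{\,j-q}\prod_{l=0}^{q-1}(1-l\zeta)\int\partial^jU(z)\big[\delta_{x_{\mathcal P(1)}}-\mu,\dots,\delta_{x_{\mathcal P(j)}}-\mu\big]\,\mu^{\otimes q}(dx).\tag{6}
$$
Here $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$ without singletons, $q$ is the number of classes of $\mathcal P$, and $\mathcal P(i)$ is the class of $i$.

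**Lemma 5.2.** *The function $\mathcal D_\zeta U$ is holomorphic. There are constants $C,c_1>0$, independent of $K$, such that for $\sup|U|\le1$:*

*(i) $\sup_{\Omega'}|\mathcal D_\zeta U|\le C|\zeta|$ when $|\zeta|<c_1/K$;*

*(ii) $|\mathbb EU(z^N)-U(z)-\mathcal D_{1/N}U(z)|\le(CK/N)^K$ when $z\in\mathcal Z$ and $N\ge2K$;*

*(iii) $\mathbb E|U(z^N)-U(z)|^4\le C/N^2$ when $z\in\mathcal Z$, $N\ge4$ and $U$ is real on $\mathcal Z$.*

**The Poisson equation without sampling.** Fix $\varrho\in(\rho_1,1)$. Let $\mathfrak B$ be the Banach space of functions $F(\theta,z,\mathbf y)$ that are holomorphic on $\Theta_\delta\times\Omega$, weakly continuous, and satisfy $\|F\|_\varrho<\infty$. It contains $f=f_{\theta,y_0,y_1}(z)$.

We omit $\theta$ and write $\Lambda^t=\Lambda_{\theta,y_{t-1},y_t}\circ\dots\circ\Lambda_{\theta,y_0,y_1}$. Fix $z_\circ\in\mathcal Z$ and set
$$
\mathcal GF(z,\mathbf y)=\sum_{t\ge0}\big[F(\Lambda^tz,y_{t:})-F(\Lambda^tz_\circ,y_{t:})\big].
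$$
By Lemma 5.1 and the Schwarz lemma, a holomorphic function bounded by $1$ on $\Omega$ oscillates by at most $C\rho_1^t$ on $\Lambda^t(\Omega)$. So the series converges uniformly.

Suppose that $y_{0:L}=y'_{0:L}$. For $t\le L$ the maps $\Lambda^t$ coincide, and the oscillation bound applies to $F(\cdot,y_{t:})-F(\cdot,y'_{t:})$. Therefore
$$
|\mathcal GF(z,\mathbf y)-\mathcal GF(z,\mathbf y')|\le C\|F\|_\varrho\Big(\sum_{t\le L}\rho_1^t\varrho^{L-t}+\sum_{t>L}\rho_1^t\Big)\le C\|F\|_\varrho\,\varrho^L .
$$
Thus $\mathcal G$ is a bounded operator on $\mathfrak B$. Separating the term $t=0$ gives
$$
F(z,\mathbf y)=\overline F(\mathbf y)+\mathcal GF(z,\mathbf y)-\mathcal GF(\Lambda^1z,y_{1:}),\tag{7}
$$
where $\overline F(\mathbf y)=F(z_\circ,\mathbf y)+\mathcal GF(\Lambda^1z_\circ,y_{1:})$ satisfies $\|\overline F\|_\varrho\le C\|F\|_\varrho$.

**Adding the sampling step.** Put $\mathcal A_\zeta U(z,\mathbf y)=\mathcal D_\zeta U(\Lambda^1z,y_{1:})$. Since $\Lambda^1(\Omega)\subset\Omega'$, this is an operator on $\mathfrak B$ itself, so no part of the domain is lost. It is polynomial in $\zeta$, and its norm is at most $C|\zeta|$ by Lemma 5.2(i).

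Choose $c\le\min(c_1,1/2)$ so small that $\|\mathcal A_\zeta\mathcal G\|\le1/2$ for $|\zeta|<c/K$, and that the bound in Lemma 5.2(ii) is at most $e^{-K}$ for $N\ge eK/c$. Define
$$
F_\zeta=(I-\mathcal A_\zeta\mathcal G)^{-1}f,\qquad U_\zeta=\mathcal GF_\zeta,\qquad\mathsf b_K(\cdot,\zeta,\cdot)=\overline{F_\zeta}.
$$
The Neumann series gives holomorphy, reality and (i). Taking $F=f$ in (7) and summing along the exact recursion gives (ii).

For $\zeta=1/N$ we have $f=F_\zeta-\mathcal A_\zeta U_\zeta$. By (7) and Lemma 5.2(ii),
$$
f(z_t,y_{t:})=\mathsf b_K(\theta,\zeta,y_{t:})+U_\zeta(z_t,y_{t:})-\mathbb E[U_\zeta(z_{t+1},y_{t+1:})\mid z_t]+O(e^{-K}).
$$
Insert this in (5). The terms in $U_\zeta$ sum to $O(1)+\mathcal M$, where
$$
\mathcal M=\sum_{t=1}^{\tau-1}\big\{U_\zeta(z_{t+1},y_{t+1:})-\mathbb E[U_\zeta(z_{t+1},y_{t+1:})\mid z_t]\big\}.
$$
Burkholder's inequality and Lemma 5.2(iii) give $\mathbb E|\mathcal M|^4\le C\tau^2/N^2$. ∎

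### 5.2 Proof of Theorem 4.2

**Lemma 5.3.** *In each cycle, $\sum_i\alpha_iP(1/\mathsf N_i)=P(0)$ for every polynomial $P$ of degree at most $K$, and*
$$
\|\alpha\|:=\sum_i|\alpha_i|\le1+14(B+1)K^3/\mathsf N_0\le8 .
$$
*Moreover $j_r\asymp r^3$, $j_{r+1}/j_r\to1$ and $|w_{n,j}|\le C\tau_j/T_n$. The bounds on $\kappa_n$ in Theorem 4.2 hold.*

*Proof.* For $1\le i<K$ we have $0\le i^2\mathsf N_i-(i+1)^2\mathsf N_{i+1}\le i^2$. Thus $i^2\mathsf N_i$ is nonincreasing and at most $(B+1)K^3\le\mathsf N_0/2$. In particular the levels are distinct. The $\alpha_i$ are the Lagrange weights at $0$ for the nodes $1/\mathsf N_i$, which gives the first claim.

For distinct $i,l\ge1$, monotonicity gives $\mathsf N_i/|\mathsf N_i-\mathsf N_l|\le l^2/|l^2-i^2|$. Also
$$
\prod_{1\le l\le K,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(K!)^2}{(K-i)!\,(K+i)!}\le2 .
$$
Hence, for $i\ge1$,
$$
|\alpha_i|\le\frac{2\mathsf N_i}{\mathsf N_0-\mathsf N_i}\le\frac{4(B+1)K^3}{i^2\,\mathsf N_0}.
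$$
Since $\sum_i\alpha_i=1$, we have $\|\alpha\|\le1+2\sum_{i\ge1}|\alpha_i|$, and the bound on $\|\alpha\|$ follows.

Next, $j_{r+1}-j_r=r^2\|\alpha\|+O(\log^3j_r)$. This yields the claims on $j_r$ and shows that the denominator $T_n'$ in (3) is equivalent to $T_n$. For a block $j$ of cycle $r$,
$$
|w_{n,j}|\le\frac{t_r}{r^2T_n'}=(1+o(1))\,\|\alpha\|\,\frac{\tau_j}{T_n'}\qquad(r\to\infty).
$$
The absolute weights of cycle $r$ sum to $\|\alpha\|t_r/T_n'$. So this cycle contributes at most $(1+o(1))\|\alpha\|^2t_r/T_n'^2$ to $\sum_jw_{n,j}^2/\tau_j$, which gives the upper bound on $\kappa_n$. The lower bound follows from $\sum_jw_{n,j}=1$ and the Cauchy–Schwarz inequality. ∎

For use in Theorem 4.3(ii), we let the law of the data depend on $n$. Let $\mathbb P_n$ satisfy A3 with common constants, and suppose that their finite-dimensional marginals converge in total variation to those of $\mathbb P$. Put $\bar{\mathsf b}_K(\theta,\zeta)=\mathbb E_n\mathsf b_K(\theta,\zeta,Y_{0:})$.

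Consider products of at most four coordinates of the variables $\mathsf b_K(\theta,\zeta,Y_{t:})$. By A3 and Proposition 4.1(i), the covariance of two such products decays geometrically in the gap between their time indices, uniformly in $n,K,\theta,\zeta$. We record three consequences.

- By Proposition 4.1(ii), $\bar{\mathrm S}=\mathbb E\mathsf b$ is analytic, and $\Sigma$ is the uniformly convergent sum of the autocovariances of $\mathsf b(\theta,Y_{t:})$.
- The corresponding quantities under $\mathbb P_n$ converge uniformly to $\bar{\mathrm S}$ and $\Sigma$. For $\bar{\mathrm S}$, this holds on $\Theta_\delta$.
- A centered sum of $\tau$ consecutive terms has fourth moment $O(\tau^2)$, as is seen by splitting each product at its largest gap.

Let $\mathcal F_j$ be generated by the observations and particles up to the end of block $j$. Below, $K$ is the order used in the cycle containing block $j$.

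**Lemma 5.4.** *Put $e_j=s_j-\mathbb E_n[s_j\mid\mathcal F_{j-1}]$, and define $d_j$ by*
$$
s_j=\bar{\mathsf b}_K(\theta_{j-1},1/N_j)+e_j+d_j .
$$
*Uniformly in $n$, we have $\|d_j\|_4\le C\log^2j/\tau_j$ and $\|e_j\|_4\le C\tau_j^{-1/2}$. As $n,j\to\infty$,*
$$
\mathbb E_n\big|\tau_j\,\mathbb E_n[e_je_j^\top\mid\mathcal F_{j-1}]-\Sigma(\theta_{j-1})\big|\to0 .
$$

*Proof.* We have $N_j\ge BK\ge eK/c$ and $e^{-K}\le C/\tau_j$. Let $L=\lceil\log^2j\rceil$ and
$$
W_j(\theta)=\frac1{\tau_j}\sum_{t=T_{j-1}+L}^{T_j}\big[\mathsf b_K(\theta,1/N_j,Y_{t:})-\bar{\mathsf b}_K(\theta,1/N_j)\big].
$$
Apply Proposition 4.1 conditionally on $\mathcal F_{j-1}$ and $\mathbf Y$. It gives
$$
e_j+d_j=W_j(\theta_{j-1})+\mathcal M_j/\tau_j+O(L/\tau_j),
$$
where $\mathcal M_j$ is conditionally centered and $\|\mathcal M_j/\tau_j\|_4\le C(\tau_jN_j)^{-1/2}$.

For deterministic $\theta$, the variable $W_j(\theta)$ is bounded and centered, and its fourth moment is $O(\tau_j^{-2})$. Since $N_j\to\infty$, Proposition 4.1(i) also gives $\tau_j\operatorname{Cov}W_j(\theta)\to\Sigma(\theta)$, uniformly in $\theta$.

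Now $\theta_{j-1}$ is $\mathcal F_{j-1}$-measurable, and $W_j$ depends only on $Y_{T_{j-1}+L:}$. By A3, the conditional moments of $W_j(\theta_{j-1})$ of order at most four differ from the preceding moments, evaluated at $\theta=\theta_{j-1}$, by bounded variables of $\mathrm L^1$-norm $O(\beta^L)$. This is smaller than any power of $1/j$, and the three claims follow. ∎

Choose $\gamma<1$, a norm, and a small closed complex ball $\mathbb B$ centered at $\theta_\star$, such that $\mathrm R$ is holomorphic on the doubled ball and $\sup_{\mathbb B}\|\nabla\mathrm R\|<\gamma$. Let $m_n$ be the first $j_r$ exceeding $n^{1/4}$.

**Proposition 5.5.** *For large $n$, the limiting EM map under $\mathbb P_n$ has a unique fixed point $\theta_{\star,n}$ in $\mathbb B$. Let $E_n\in\mathcal F_{m_n}$ satisfy $E_n\subset\{\theta_{m_n}\in\mathbb B\}$ and $\liminf_n\mathbb P_n(E_n)>0$. Then, under $\mathbb P_n(\cdot\mid E_n)$,*
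$$
\sqrt{T_n/\kappa_n}\,(\widehat\theta_n-\theta_{\star,n})\Longrightarrow\mathcal N(0,V).
$$

*Proof.* **Bias.** As $n,K\to\infty$, the maps $\bar\theta\circ\bar{\mathsf b}_K(\cdot,\zeta)$ converge to $\mathrm R$, uniformly on the doubled ball and in $|\zeta|<c/K$. By Cauchy's estimates, they are eventually $\gamma$-contractions that map $\mathbb B$ into the concentric ball with $\gamma$ times its radius.

The fixed point $\theta^K(\zeta)$ is a uniform limit of iterates. It is therefore holomorphic and bounded on $|\zeta|<c/K$, and real for real $\zeta$. It tends uniformly to $\theta_\star$, and $\theta^K(0)=\theta_{\star,n}$.

On $|\zeta|\le c/(eK)$, the function $\theta^K$ differs from its Taylor polynomial of degree $K$ by $O(e^{-K})$. So in cycle $r$, Lemma 5.3 gives
$$
\Big|\sum_i\alpha_i\theta^K(1/\mathsf N_i)-\theta_{\star,n}\Big|\le Ce^{-K}\le C/T_{j_r}.
$$
Over the cycles after $m_n$, these errors contribute $O(\log T_n/T_n)$ to $\widehat\theta_n-\theta_{\star,n}$. The earlier cycles contribute $O(T_{m_n}/T_n)=O(T_n^{-3/4})$ in total.

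**Linearization.** Let $G_n$ be the part of $E_n$ on which $|e_j|+|d_j|$ stays below a small constant for $m_n<j\le n$. Lemma 5.4 gives $\mathbb P_n(E_n\setminus G_n)\le C\sum_{j>m_n}\tau_j^{-2}\to0$. On $G_n$, the iterates remain in $\mathbb B$.

Fix a run at level $\mathsf N_i$ and put $u_j=\theta_j-\theta^K(1/\mathsf N_i)$. On $G_n$ we have $|u_j|\le\gamma|u_{j-1}|+C(|e_j|+|d_j|)$. From the $K^2$-th step of the run onwards, this gives
$$
\|u_j\mathbf 1_{G_n}\|_4\le C\gamma^{K^2}+C\tau_j^{-1/2}\le C\tau_j^{-1/2}.\tag{8}
$$
By Taylor's formula,
$$
u_j=\Gamma u_{j-1}+De_j+O(|u_{j-1}|^2+|e_j|^2+|d_j|).
$$
The matrices $\Gamma$ and $D$ are deterministic and constant along the run. They tend to $\nabla\mathrm R(\theta_\star)$ and $\nabla\bar\theta(s_\star)$, uniformly over the runs after $m_n$.

Sum this relation over the retained blocks, on which $w_{n,j}$ is constant. Then $\sum u_j$ equals $(I-\Gamma)^{-1}D\sum e_j$ up to an error whose $\mathrm L^1$-norm on $G_n$ is $O(\log^2j/\tau_j)$ per block, plus $O(\tau_j^{-1/2})$ for the two boundary terms. There are $O(n^{1/3}\log n)$ runs, and $|w_{n,j}|\le C\tau_j/T_n$. The total weighted error is therefore
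$$
O\Big(\frac{n\log^2n+n^{1/3}\sqrt{\tau_n}\,\log n}{T_n}\Big)=o(T_n^{-1/2}),
$$
because $a>1$. Hence, on $E_n$,
$$
\widehat\theta_n-\theta_{\star,n}=\sum_{m_n<j\le n}w_{n,j}\,\Xi_{n,j}\,e_j+o_{\mathbb P_n}(T_n^{-1/2}),
$$
with deterministic matrices $\Xi_{n,j}$ that converge uniformly to $\Xi$.

**Central limit theorem.** Since $E_n\in\mathcal F_{m_n}$, the summands are martingale differences under $\mathbb P_n(\cdot\mid E_n)$. Multiply them by $\sqrt{T_n/\kappa_n}$. The numbers $T_nw_{n,j}^2/(\kappa_n\tau_j)$ with $j>m_n$ sum to $1-o(1)$. By Lemma 5.4 and (8), the sum of the conditional covariances therefore tends to $V$ in probability. The sum of the fourth moments is $O(\sum_j\tau_j^2/T_n^2)$, which tends to $0$. The martingale central limit theorem [10, Corollary 3.1] concludes the proof. ∎

To obtain Theorem 4.2, take $\mathbb P_n=\mathbb P$ and $E_n=\{\theta_{m_n}\in\mathbb B\}\cap\{\mathbb P(\mathcal C\mid\mathcal F_{m_n})>1/2\}$. By Lévy's zero-one law, $\mathbf 1_{E_n}\to\mathbf 1_{\mathcal C}$ almost surely. ∎

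### 5.3 Proof of Theorem 4.3

Write $p=p(\theta)$ and define
$$
\Pi_m(N)=\prod_{l=1}^m\frac{N-l+1}{N+l},\qquad\Psi_N(\varepsilon)=\sum_{m\ge0}(-\varepsilon)^m\Pi_m(N).
$$
We have $0\le\Pi_m(N)\le1$ for integers $N\ge0$. The value $N=\infty$ stands for the exact E-step, with $\Pi_m(\infty)=1$.

**Lemma 5.6.** *Given the label $(\varepsilon,\eta)$, the variable $Z$ in (4) satisfies*
$$
\mathbb EZ=p+\eta\,p(1-p)(1-1/N)\,\Psi_N(\varepsilon)+O(\eta^2),
$$
*uniformly in $\theta$, $\varepsilon$ and $1\le N\le\infty$.*

*Proof.* Let $c_l=1+\mathbf 1_{C_\varepsilon}(u^l)$, so that $Z=\sum_l(c_l+\eta)b^l/\sum_l(c_l+\eta b^l)$. The second derivative of $Z$ in $\eta$ is uniformly bounded. Condition on the $c_l$ and use $\mathbb E[b^l\sum_kb^k]=p+(N-1)p^2$. At $\eta=0$, we find that $Z$ has mean $p$ and that $\partial_\eta Z$ has mean $(N-1)p(1-p)/\sum_lc_l$. Finally,
$$
\mathbb E\frac N{\sum_lc_l}=N\int_0^1t^{N-1}\big(1-\varepsilon(1-t)\big)^Ndt=\Psi_N(\varepsilon),
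$$
by the binomial theorem and the beta integral. For $N=\infty$, expand $Z=p(1+\varepsilon+\eta)/(1+\varepsilon+\eta p)$ directly. ∎

The next lemma gives a perturbation of the data that the exact E-step sees in full, but that is almost invisible with $o(K^3)$ particles.

**Lemma 5.7.** *For each $K\ge1$ there are a function $Q$ and a signed measure $\nu$, carried by finitely many dyadic points of $[0,1/2]$, such that*
$$
Q(\infty)=1,\qquad Q(N)^2\le\frac1{1+K^3/(2N)},\qquad\|\nu\|_{\rm TV}\le4\cdot2^{16K},
$$
*and $\sup_{1\le N\le\infty}|\int\Psi_N\,d\nu-Q(N)|\to0$ as $K\to\infty$.*

*Proof.* **The function $Q$.** Let $\sigma=2\sum_{l=1}^K\sqrt l$, so that $\sigma\ge\frac43K^{3/2}$. Set
$$
Q(N)=\frac{\sqrt N}\sigma\operatorname{Im}\prod_{l=1}^K\frac{(\sqrt N+\mathrm i\sqrt l)^2}{N+l}=\frac{\sqrt N}\sigma\sin\Big(2\sum_{l=1}^K\arctan\sqrt{l/N}\Big).
$$
The first expression is a monic polynomial of degree $K$ in $N$, divided by $\prod_l(N+l)$. So $Q(\infty)=1$.

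Put $u=\sigma/\sqrt N$. The argument of the sine lies in $[0,u]$. Hence $|Q|\le\sin u/u$ if $u\le\pi/2$, and $|Q|\le1/u$ otherwise. Using $\sin^{-2}u\ge u^{-2}+1/3$ in the first case, we get $Q^2\le(1+u^2/3)^{-1}$ in both. The stated bound follows from $\sigma^2/3\ge K^3/2$.

**Its coefficients.** The functions $\Pi_0,\dots,\Pi_K$ form a basis of the rational functions with denominator $\prod_l(N+l)$ and numerator of degree at most $K$. Write $Q=\sum_{m\le K}f_m\Pi_m$, and let $F(t)=\sum_mf_m\cos2mt$. For integers $k\ge0$,
$$
\frac1\pi\int_0^\pi\cos(2mt)\cos^{2k}t\,dt=4^{-k}\binom{2k}k\Pi_m(k).
$$
Therefore $|\pi^{-1}\int_0^\pi F(t)\cos^{2k}t\,dt|\le|Q(k)|\le1$. Now $\cos2mt$ is an even polynomial in $\cos t$, whose absolute coefficients sum to at most $(1+\sqrt2)^{2m}$. It follows that $|f_m|\le2\cdot6^m$.

**The measure.** V. Markov's inequality [3] states that a polynomial of degree at most $k$, bounded by $1$ on $[-1,1]$, has $m$-th derivative bounded there by $k^{2m}/(2m-1)!!$. So if $P=\sum_mP_m\varepsilon^m$ has degree at most $16K$ and is bounded by $1$ on $[0,1/2]$, then $|P_m|\le8^m(16K)^{2m}/(2m)!$.

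On this space of polynomials, the functional $P\mapsto\sum_{m\le K}(-1)^mf_mP_m$ thus has norm at most $2(48\cdot256\,e)^K$. Take a finite dyadic grid on which each such $P$ attains at least half of its sup norm. By the Hahn–Banach theorem, the functional is represented by a measure $\nu$ on the grid with $\|\nu\|_{\rm TV}\le4(48\cdot256\,e)^K$.

The terms with $m\le16K$ in $\int\Psi_N\,d\nu$ sum to $Q(N)$. The other terms sum to at most $2^{-16K}\|\nu\|_{\rm TV}$ in absolute value. Since $48\cdot256\,e<2^{16}$, both remaining claims follow. ∎

**The laws $\mathbb P_{n,h}$.** Write $T=T_n$ and apply Lemma 5.7 with $K=\lfloor(\log_2T)/320\rfloor$, so that $\|\nu\|_{\rm TV}\le4T^{1/20}$. Let $\eta_n$ be a power of $2$ within a factor $2$ of $T^{-1/10}$.

Under $\mathbb P_{n,h}$, the coordinate $v$ is uniform and independent of the label. For each $\varepsilon$ in the support of $\nu$, the label equals
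$$
\big(\varepsilon,\ \eta_n\operatorname{sign}(h\,\nu\{\varepsilon\})\big)\quad\text{with probability}\quad\frac{4\,|h\,\nu\{\varepsilon\}|}{\eta_n\sqrt T}.
$$
Otherwise it equals $(0,0)$. For fixed $h$, the probability of a label other than $(0,0)$ is $O(T^{-7/20})$.

Since $\eta_n\|\nu\|_{\rm TV}\to0$, Lemmas 5.6 and 5.7 give, uniformly in $\theta$ and $N$,
$$
\begin{aligned}
\mathbb E_{n,h}(Z+v)&=p+\tfrac12+\frac{4h}{\sqrt T}\,p(1-p)(1-1/N)\,Q(N)+o(T^{-1/2}),\\
\operatorname{Var}_{n,h}(Z+v)&=\tfrac1{12}+p(1-p)/N+O(T^{-7/20}).
\end{aligned}\tag{9}
$$
The limiting score is the mean for $N=\infty$ minus $p(\theta)+\bar v(\theta)$. Its derivative is $-\bar v'(\theta)+O(T^{-7/20})$, which is negative. By (9), the score has a zero $\theta_{n,h}$ with $\sqrt T\,\theta_{n,h}\to12h$. This zero is the unique maximizer, and it is the fixed point of the limiting EM map.

Let $m\sim n^{1/4}$. The laws of the first $m$ blocks under $\mathbb P_{n,h}$ and $\mathbb P$ differ in total variation by
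$$
O(T_m\,T^{-7/20})=O(T^{-1/10}).\tag{10}
$$

**Proof of (ii).** By (10) and Section 3, $\mathbb P_{n,h}(\theta_{m_n}\in\mathbb B)\to1$. Proposition 5.5 therefore applies to each sequence $\mathbb P_n=\mathbb P_{n,h}$, and Lemma 5.3 gives the bound.

**Proof of (i).** Define a surrogate law $\mathbb Q_{n,h}$ for the output. The first $m$ statistics have their law under $\mathbb P$. For $j>m$ and given the past, $s_j$ is Gaussian. Its mean, and $\tau_j$ times its variance, are the right-hand sides of (9) without the error terms, evaluated at $(\theta_{j-1},N_j)$.

We use the following case of [2, Theorem 1.2]. Suppose that $\tau$ i.i.d. standardized variables have finite fourth moment $\mu_4$, and relative entropy at most $D_0$ with respect to $\mathcal N(0,1)$. Then their standardized sum has relative entropy at most $C(D_0)\mu_4/\tau$ with respect to $\mathcal N(0,1)$.

Given the past output, the summands in (4) are i.i.d. They lie in $[0,2]$, have a density bounded by $1$, and have variance at least $1/12$. So $D_0$ and $\mu_4$ are uniformly bounded. Replacing the Gaussian law with matching moments by another Gaussian law adds exactly the relative entropy between the two. By (9), the conditional relative entropies of the true kernels with respect to the surrogate kernels thus sum to at most
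$$
\sum_{m<j\le n}\Big(\frac C{\tau_j}+\tau_j\,o(1/T)+CT^{-7/10}\Big).
$$
This tends to $0$, because $a>1$ and $n=O(\sqrt T)$. The chain rule, Pinsker's inequality and (10) show that the law of the output is at total variation distance $o(1)$ from $\mathbb Q_{n,h}$. The losses in $\mathcal R$ are bounded, so we may compute the risk under $\mathbb Q_{n,h}$.

The log-likelihood ratio of $\mathbb Q_{n,h}$ to $\mathbb Q_{n,0}$ is $h\sum_ja_jG_j-\frac12h^2\sum_ja_j^2$. Here the $G_j$ are the standardized innovations under $\mathbb Q_{n,0}$, and the $a_j$ are predictable. Since $4p(1-p)\le1$ and the variance in (9) is at least $1/12$, Lemma 5.7 gives
$$
\sum_ja_j^2\le\frac{12}T\sum_j\tau_jQ(N_j)^2\le\frac{12}{1+K^3/(2M_n)} .
$$
Set $c_0=\frac12(320\log2)^{-3}$ and fix $\iota>12/(1+c_0/A)$. For large $n$, we have $\sum_ja_j^2\le\iota$.

Give the statistician one more observation, with conditional law $\mathcal N\big(h(\iota-\sum_ja_j^2)^{1/2},1\big)$. The log-likelihood ratio becomes $h\Delta_n-\frac12h^2\iota$ for a statistic $\Delta_n$. Its exponential has mean $1$ for every $h$, so $\Delta_n\sim\mathcal N(0,\iota)$ under $h=0$.

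For likelihood ratios of this form and targets with $\sqrt T\,\theta_{n,h}\to12h$, the Hájek–Le Cam minimax theorem [23, Theorem 3.11.5] applies. It bounds the quantity defining $\mathcal R$, at truncation level $D$, from below by $\mathbb E[G^2\wedge D]$, where $G\sim\mathcal N(0,144/\iota)$. Letting $D\to\infty$ and then decreasing $\iota$ gives
$$
\mathcal R(\check\theta)\ge12(1+c_0/A)=(1+c_0/A)\,V .
$$

If $A=0$, then $\iota$ can be taken arbitrarily small. The relative entropy between $\mathbb Q_{n,h}$ and $\mathbb Q_{n,0}$ is eventually at most $h^2\iota/2$, and the last assertion follows from Pinsker's inequality. ∎

## A Technical results on the SMC step

### A.1 Proof of Lemma 5.1

First take real parameters in $\Theta$, which may vary from step to step. The backward kernel $\mu(dx)k(x,x')/\mu[k(\cdot,x')]$ dominates $\sigma_-/\sigma_+$ times a probability that does not depend on $x'$. Hence $\operatorname{osc}\mathsf r'\le\rho\operatorname{osc}\mathsf r+\operatorname{osc}S$, and $\mathcal Z$ is invariant. For two points of $\mathcal Z$, the same minorization gives
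$$
\operatorname{osc}(\mathsf r'-\tilde{\mathsf r}')\le\rho\operatorname{osc}(\mathsf r-\tilde{\mathsf r})+C\|\mu-\tilde\mu\|_{\rm TV}.
$$

After $t$ steps, the measure component has the form $\int\mu(dx)\mathsf h(x)P(x,\cdot)/\mu(\mathsf h)$. Here $\mathsf h$ is the likelihood of the $t$ observations given the initial state, so that $\sup\mathsf h/\inf\mathsf h\le C$. The kernel $P$ is a product of $t$ forward smoothing kernels, each with Dobrushin coefficient at most $\rho$. This component is thus $C\rho^t$-Lipschitz in $\mu$. Combining the two bounds, any $t$-fold composition is $Ct\rho^t$-Lipschitz on $\mathcal Z$.

Fix $z\in\mathcal Z$. Every complex tangent vector of norm $1$ is a combination of boundedly many vectors $z'-z$ with $z'\in\mathcal Z$, and the coefficients are bounded. To see this, separate real and imaginary parts, and use the Jordan decomposition for the measure component.

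Consequently there is an $L$ such that the derivative of any $L$-fold composition has norm at most $1/4$ on $\mathcal Z$. As $L$ is fixed, Cauchy's estimates give $\delta_1>0$ such that this norm is at most $1/2$ on the convex $\delta_1$-neighborhood of $\mathcal Z$, for all parameters in $\Theta_{\delta_1}$.

For small $\delta$, consider all finite sequences satisfying
$$
\operatorname{dist}(z_0,\mathcal Z)<\delta,\qquad\|z_i-\Lambda_{\theta_i,y_i,y_i'}(z_{i-1})\|<\delta,\qquad\theta_i\in\Theta_\delta .
$$
Comparison with $L$ exact steps at nearby real parameters gives
$$
\operatorname{dist}(z_{i+L},\mathcal Z)\le\tfrac12\operatorname{dist}(z_i,\mathcal Z)+C\delta .
$$
By induction, all points of these sequences lie within $C'\delta$ of $\mathcal Z$, and we take $C'\delta<\delta_1$. Let $\Omega$ be the set of these points. It is open and satisfies (i) by construction. It is invariant, and $L$-fold compositions are $1/2$-Lipschitz on it. This gives (ii) with $\rho_1=2^{-1/L}$. ∎

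### A.2 Proof of Lemma 5.2

Cauchy's formula gives $\|\partial^jU\|\le C^jj!$ on $\Omega'$. With dominated convergence, it also shows that $\partial^jU(z)$ is continuous along bounded, weakly convergent sequences of directions. So the integrand in (6) is continuous in $x$, and it is bounded and holomorphic in $z$. Hence $\mathcal D_\zeta U$ is holomorphic, jointly with any holomorphic parameter of $U$.

Approximating a probability $\mu$ by finitely supported ones also gives, at any base point in $\Omega'$ and with the other directions fixed,
$$
\int\partial^jU[\delta_x-\mu,\dots]\,\mu(dx)=0 .\tag{11}
$$

(i) There are at most $q^j/q!\le e^jj^{j-q}$ partitions of $\{1,\dots,j\}$ into $q$ classes, and $q\le j/2$ in (6). For $|\zeta|\le1/(2K)$, the $j$-th term of (6) is therefore at most $(Cj|\zeta|)^{j/2}$. If $c_1$ is small and $|\zeta|<c_1/K$, this is at most $Cj|\zeta|\,2^{2-j}$. Sum over $j$.

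(ii) Let $X_1,\dots,X_N$ be independent with law $\mu$. For $t_l\ge0$ with $\sum_lt_l\le1$, set
$$
\varphi(t_1,\dots,t_N)=\mathbb E\,U\Big(\mu+\sum_lt_l(\delta_{X_l}-\mu),\ \mathsf r\Big).
$$
The argument of $U$ lies in $\mathcal Z$, and $\mathbb EU(z^N)=\varphi(1/N,\dots,1/N)$. By (11), if an index $l$ appears exactly once in $(i_1,\dots,i_j)$, then $\partial_{i_1}\cdots\partial_{i_j}\varphi$ vanishes on $\{t_l=0\}$.

Expand $s\mapsto\varphi(s/N,\dots,s/N)$ at $0$, with a remainder of order $J=2K$. In the Taylor polynomial, tuples with a singleton index contribute nothing. Each partition with $q$ classes arises from $N(N-1)\cdots(N-q+1)$ tuples. The value of the polynomial at $s=1$ is thus $U(z)+\mathcal D_{1/N}U(z)$.

For the remainder, consider a $J$-tuple with $q$ distinct indices, of which $k$ are singletons. Integrating from $0$ in each singleton variable bounds the corresponding derivative on $[0,1/N]^N$ by $N^{-k}C^{J+k}(J+k)!$. There are at most $N^qe^JJ^{J-q}$ such tuples. Their contribution to the remainder is at most
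$$
\frac{N^{-J}}{J!}\,N^qe^JJ^{J-q}\,N^{-k}C^{J+k}(J+k)!\le C'^{\,J}(J/N)^{J-q+k}.
$$
Since $J\ge k+2(q-k)$, the exponent $J-q+k$ is at least $K$. Summing over $q$ and $k$ proves (ii).

(iii) Apply (ii) with $K=2$ to the fourth power of each coordinate of $U-U(z)$. Its derivatives of order at most $3$ vanish at $z$. ∎
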